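# The Price of Per-Batch Safety: Minimax Rates for FAR Control at Every Tolerance with Smooth Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A backdoor filter can keep its false acceptance rate (FAR) below α on average and still exceed α on an individual batch. We ask how much power is lost when this excess is limited to a tolerance $s$. We work in the model of SAFER (Hu et al., 2026): clean-only calibration, scalar scores with bounded Hölder densities, a test density bounded below, and a known score quantile that backdoored inputs avoid. Our loss adds the excess FAR, the expected excess of the realized proportion over $\alpha+s$, and the power shortfall from SAFER's population target. For fixed α and sufficiently large density classes, we determine the minimax loss for all sample sizes and all $s\in[0,1]$. The bounds match up to constants, one of which lies in an exponent. The two samples behave differently. The cost of limited calibration data decreases as a power of $s$. The cost of limited test data drops exponentially as $s$ moves from the pointwise to the uniform rate of density estimation. The upper bound is attained by a randomized filter that knows the class parameters and has FAR at most α in finite samples.

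## 1 Introduction

A backdoored language model misbehaves on inputs that carry a hidden trigger. Inference-time filters score each input and block the suspicious ones. SAFER (Hu et al., 2026) gives such filters a statistical guarantee. Given $n_0$ clean calibration scores and $n_1$ test scores, whose densities have Hölder exponents $\beta_1,\beta_2\in(0,1]$, its main theorem states that

$$
\mathrm{FAR}\le\alpha+C_1n_0^{-\frac{\beta_1}{2\beta_1+2}}\sqrt{\log n_0}+C_2n_1^{-\frac{\beta_2}{2\beta_2+2}}\sqrt{\log n_1}. \tag{1}
$$

Its authors leave finite-sample control and power for future work.

The error term in (1) has no lower bound by itself, since a filter can reject everything. It must be weighed against power. Moreover, FAR is an average over batches, and a filter can gain power by being cautious on some batches and permissive on others (Heller and Rosset, 2021; Nie and Wu, 2023). An operator therefore has a second parameter to choose: the tolerance $s$ by which a single batch may exceed α. We determine what each value of $s$ costs.

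Let $\varepsilon_0=n_0^{-\beta_1/(2\beta_1+1)}$ and $\varepsilon_1=n_1^{-\beta_2/(2\beta_2+1)}$ be the usual density estimation rates. For $\chi>0$, define

$$
\psi_\chi(s)=\underbrace{\big(n_0(s\vee\varepsilon_0)\big)^{-\frac{\beta_1}{\beta_1+1}}}_{\psi^{\rm cal}}+\varepsilon_1\exp\!\big(-\chi n_1s^{2+1/\beta_2}\big)+\varepsilon_1^2+n_1^{-1/2}. \tag{2}
$$

Under the regularity and separation assumptions of Section 5, our contributions are the following.

- **Upper Bound:** We construct a filter with $\mathrm{FAR}\le\alpha$ whose realized proportion exceeds $\alpha+s$ by $O(n_0^{-1/2}+n_1^{-1/2})$ in expectation. Its power falls short of SAFER's population target by at most $C\psi_c(s)$.
- **Lower Bound:** If the density class is large enough, every filter has worst-case total loss at least $c\psi_C(s)$. No logarithmic factor separates the two bounds.
- **Two Responses to Tolerance:** The calibration size needed for a given loss is inversely proportional to $s$, once $s$ exceeds that loss. The test sample instead has a critical tolerance, of order $(\log n_1/n_1)^{\beta_2/(2\beta_2+1)}$.

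## 2 Related Work

**Selection with Clean Calibration Data** Conformal outlier detection bounds the share of clean points among those *flagged* (Bates et al., 2023; Marandon et al., 2024; Gao and Roquain, 2026; Song et al., 2026). FAR concerns the *accepted* points, and is the false non-discovery rate of Genovese and Wasserman (2002). Wawrzeńczyk and Mielniczuk (2023) study it for outlier detection. SAFER combines a local false discovery rate rule of the type of Sun and Cai (2007) with the proportion estimator of Storey et al. (2004). We use that estimator too.

**Optimal Multiple Testing** The closest work is that of Heller and Rosset (2021) and Nie and Wu (2023). Nie and Wu show that the asymptotically optimal rule under an expected-ratio constraint randomizes between two thresholds. They also show that its advantage disappears under high-probability control. We take the idea of randomizing the threshold from them. Their main theorems identify large-sample limits, whereas we study the cost of learning the densities when the tolerance may shrink with the sample size.

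**Nonparametric Rates** Audibert and Tsybakov (2007) obtain fast plug-in rates under a margin assumption. We adapt their comparison argument and hypercube method, but assume no margin condition. The exponent $\beta/(\beta+1)$ is known from estimating densities that may vanish (Birgé, 1986; Patschkowski and Rohde, 2016). Cross-fitting and Lepski-type comparison of two bandwidths are standard devices.

## 3 Preliminaries

**Attacker's Goal** The attacker wants triggered inputs to pass the filter. Scores lie in $[0,1]$, and small scores indicate clean inputs. Clean scores have law $P$ with density $\rho_c$. Each test input is independently clean with unknown probability $\pi>0$. Otherwise its score follows an unknown law chosen by the attacker. The resulting test law is $Q$, with density $\rho_{\rm mix}$.

**Defender's Capability** The defender sees $n_0\ge2$ independent scores from $P$ and, independently, $n_1\ge2$ test scores. A filter maps these scores and an independent random seed to an accepted set $\hat S$. Define

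$$
\mathrm{FAP}=\frac{\#\{\text{backdoored inputs in }\hat S\}}{1\vee|\hat S|},\qquad 
\mathrm{Power}=\mathbb E\,\frac{\#\{\text{clean inputs in }\hat S\}}{1\vee\#\{\text{clean test inputs}\}},
$$

and $\mathrm{FAR}=\mathbb E\,\mathrm{FAP}$.

**Defender's Target** The posterior probability of being clean is $L=\pi\rho_c/\rho_{\rm mix}$. Put

$$
H(r)=\max\Big\{\int L\varphi\,dQ:\ 0\le\varphi\le1,\ \int\varphi\,dQ=r\Big\},\qquad u(r)=1-\frac{H(r)}r .
$$

Thus $u(r)$ is the backdoor proportion in the best fraction $r$ of the population. Let $r_\alpha=\max\{r\in(0,1]:u(r)\le\alpha\}$. The population version of SAFER's optimization problem has power $V=H(r_\alpha)/\pi$. At tolerance $s\in[0,1]$, we charge a filter

$$
\mathcal L_s=(\mathrm{FAR}-\alpha)_++\mathbb E(\mathrm{FAP}-\alpha-s)_++(V-\mathrm{Power})_+ . \tag{3}
$$

## 4 Methodology

The filter ranks the test inputs, estimates the contamination of each initial segment, and draws one segment at random. It uses the parameters $\beta_1,\beta_2,K,l,M,\lambda$ of the assumptions in Section 5. Write $a=1-\lambda$.

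### 4.1 Uncertainty Quantification

Hold out $k_0=\lfloor n_0/2\rfloor$ calibration scores. Split the test set into two folds of size $k_1=\lfloor n_1/2\rfloor$, rejecting any leftover input. A histogram "of width $h$" has $\lceil1/h\rceil$ equal bins.

**Estimating the Ranking** Let $\hat\rho_c$ be the histogram of the remaining calibration scores, of width $(n_0(s\vee\varepsilon_0))^{-1/(\beta_1+1)}$.

For fold $f$, estimate $\rho_{\rm mix}$ from the other fold. Start with a fine histogram of width $\varepsilon_1^{1/\beta_2}$. If $s\ge\varepsilon_1$, also form a pilot histogram of width $(\varrho/(2K))^{1/\beta_2}$, and clip the fine histogram pointwise to lie within $\varrho$ of the pilot. Here $\varrho=\gamma ls/4$, with $\gamma$ the constant in (7). Call the result $\hat\rho_f$.

Ranking $f$ orders scores by decreasing $\hat\rho_c/(\hat\rho_f\vee l)$. Ties are broken by independent uniform variables attached to all observations.

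**Estimating the Clean Proportion** With $\hat F$ the empirical distribution function of the calibration scores, set

$$
\hat\pi=1\wedge\frac{2}{an_1}\sum_{j\le n_1}\mathbb I\{\hat F(w_j)<a/2\}.
$$

### 4.2 Decision Making

For $1\le i\le k_1$, let $S_i$ contain the top $i$ inputs of each fold. Let $Y_i$ be the unobserved number of clean inputs in $S_i$, divided by $2k_1$. For each fold $f$, compute the fraction of held-out calibration scores that ranking $f$ places above the fold's $i$-th input. Let $\hat P_i$ be the average of these two fractions. Define

$$
\hat Y_i=\hat\pi\hat P_i,\qquad \eta=\frac3a\big(k_0^{-1/2}+k_1^{-1/2}\big),\qquad 
\hat u_i=\Big(1-\frac{\hat Y_i}{i/k_1}\Big)_++\frac{\eta}{2(i/k_1)^2}.
$$

Set $S_0=\varnothing$ and $Y_0=\hat Y_0=\hat u_0=0$.

**Lemma 1.** *Under Assumption 2, $Z=\max_i|\hat Y_i-Y_i|$ satisfies $\mathbb EZ^2\le\eta^2$. Moreover, $\mathrm{FAP}(S_i)\le\hat u_i+Z^2/(2\eta)$ for all $i$.*

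> **Algorithm 1** Filtering at tolerance $s$
>
> 1. If $\eta\ge\alpha$, return $S_0$.
> 2. Call $i$ *admissible* if $\hat u_i\le\alpha+s$.
> 3. Among probability vectors $p$ on admissible indices, maximize $\sum_ip_i\hat Y_i$ subject to $\sum_ip_i\hat u_i\le\alpha-\eta/2$.
> 4. Draw $i$ from $p$ and return $S_i$.

## 5 Theoretical Guarantee

Fix $\alpha,\lambda\in(0,1)$, $\beta_1,\beta_2\in(0,1]$, $K\ge1$ and $0<l\le1\le M$. Positive constants $c,C$ may depend on these parameters, but never on $n_0,n_1,s$. All proofs are in Appendix A.

**Assumption 1** (Regularity)**.** *On $[0,1]$, the densities $\rho_c$ and $\rho_{\rm mix}$ are Hölder with constant $K$ and exponents $\beta_1$ and $\beta_2$. Also, $\rho_c\le M$ and $l\le\rho_{\rm mix}\le M$.*

**Assumption 2** (Separation)**.** *With $F$ the distribution function of $P$, a backdoored score lies in $\{w:F(w)<1-\lambda\}$ with probability zero.*

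These are SAFER's assumptions, with the support rescaled. We impose continuity only on the support, since a density bounded below there cannot be continuous across its endpoints. Let $\mathcal R(s)$ be the infimum over filters of the supremum of $\mathcal L_s$ over models satisfying both assumptions.

**Theorem 1** (Upper bound)**.** *For all $n_0,n_1\ge2$ and $s\in[0,1]$, under Assumption 2, Algorithm 1 satisfies*

$$
\mathrm{FAR}\le\alpha,\qquad\mathbb E(\mathrm{FAP}-\alpha-s)_+\le\eta/2 .
$$

*If Assumption 1 also holds, then $\mathrm{Power}\ge V-C\psi_c(s)$. Hence $\mathcal R(s)\le C\psi_c(s)$.*

**Theorem 2** (Lower bound)**.** *There is $K_0=K_0(\alpha,\lambda)$ such that, if $K,M\ge K_0$ and $l\le1/2$, then*

$$
\mathcal R(s)\ge c\,\psi_C(s)\qquad\text{for all }n_0,n_1\ge2\text{ and }s\in[0,1].
$$

**Corollary 1.** *Assume the conditions of Theorem 2.*

1. *If $n_0=n_1=n$ and $\beta_1=\beta_2=\beta$, then*
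$$\mathcal R(s)\asymp\min\{n^{-\beta/(2\beta+1)},\ (ns)^{-\beta/(\beta+1)}\}.$$
2. *Suppose $n_1\to\infty$ and $\varepsilon_0\le n_1^{-1/2}$. Put $s^*=(\log n_1/n_1)^{\beta_2/(2\beta_2+1)}$. If $s=o(s^*)$, then $\mathcal R(s)=\varepsilon_1n_1^{-o(1)}$. If $s\ge Cs^*$, then $\mathcal R(s)\asymp\varepsilon_1^2+n_1^{-1/2}$.*

## 6 Implications

**Comparison with SAFER** For Lipschitz densities and equal sample sizes, (1) allows an excess FAR of order $n^{-1/4}\sqrt{\log n}$ and gives no power bound. Algorithm 1 has no excess FAR and attains the following optimal rates.

| Tolerance $s$ | Minimax loss |
|---|---|
| $s\le n^{-1/3}$ | $n^{-1/3}$ |
| $s=n^{-1/4}\sqrt{\log n}$ | $n^{-3/8}(\log n)^{-1/4}$ |
| fixed $s>0$ | $n^{-1/2}$ |

**Calibration Size** With enough test data, reaching a small loss $\epsilon$ takes

$$n_0\asymp\frac{\epsilon^{-1-1/\beta_1}}{s\vee\epsilon}$$

clean samples. Tolerance can thus replace trusted data over the whole range $\epsilon\le s\le1$.

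**Why the Samples Differ** Informally, consider a region of mass $m$ on which $L\approx t$. Ranking it with relative error $\vartheta$ costs about $t\vartheta m$ in power. Occasionally rejecting the region, and otherwise overshooting by up to $s$, preserves the FAR and gains about $tm\min(m,s)$. So only relative errors larger than $s$ matter to first order. Because $\rho_{\rm mix}$ is bounded below, such errors in its estimate become exponentially rare as $s$ grows. The clean density may be arbitrarily small, so such errors in its estimate persist at lower density levels.

## 7 Conclusion

Under smoothness and separation, SAFER's excess FAR can be removed, and (2) describes the remaining cost at every per-batch tolerance. On sufficiently large density classes, no filter improves on (2) except in its constants.

## 8 Limitations

The constants are conservative, and the constants in the exponential term differ between the two theorems. We treat α and λ as fixed and the class parameters as known. Our benchmark is SAFER's target $V$. Randomized rules can exceed it, and (3) gives no credit for doing so. We report no experiments.

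## 9 Ethical Considerations

The guarantees rely on independent sampling and on separation. An attacker who can imitate the cleanest scores violates separation, so the results do not certify a deployed system.

## A Proofs

### A.1 Auxiliary Lemmas

We use the DKW inequality (Massart, 1990). For $n$ i.i.d. observations, the uniform distance between the empirical and true distribution functions exceeds $x$ with probability at most $2e^{-2nx^2}$. Its second moment is therefore at most $1/n$.

If $X$ of the $N$ clean test inputs are accepted, then $|X/(1\vee N)-X/(\pi n_1)|\le|N/(\pi n_1)-1|$. Hence

$$
\big|\mathrm{Power}-\mathbb EX/(\pi n_1)\big|\le(\pi n_1)^{-1/2}. \tag{4}
$$

The function $H$ is the integral of the nonincreasing quantile function of $L$ under $Q$. It is concave, nondecreasing and 1-Lipschitz. Call $t\in[0,1]$ a *threshold for $r$* if $Q(L>t)\le r\le Q(L\ge t)$. Equivalently, $t$ is a supergradient of $H$ at $r$. In that case

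$$
H(r)=tr+\int(L-t)_+\,dQ. \tag{5}
$$

Let $T_f$ assign to a score and its tie-breaker the probability that a fresh draw from $Q$ precedes it in ranking $f$. Given the ranking, $T_f$ is uniform under $Q$. Define

$$
H_f(r)=\pi P(T_f\le r),\qquad D_f(r)=H(r)-H_f(r)\in[0,1]. \tag{6}
$$

Since $\pi P\le Q$, the function $H_f$ is 1-Lipschitz. Put $\bar D=(D_1+D_2)/2$ and $d(r)=\mathbb E\bar D(r)$.

Lemmas 2–4 use both assumptions. On $\{F<a\}$ we have $\rho_{\rm mix}=\pi\rho_c$ almost everywhere, so $\pi\ge l/M$. Set

$$
r_0=\frac{al}M,\quad A=1+\frac1{\alpha r_0},\quad\mu_0=\frac{1+A}\alpha,\quad\kappa=3(1+\mu_0),\quad\gamma=\frac{r_0^2}{768A\kappa^2}. \tag{7}
$$

Then $H(r)=r$ on $[0,r_0]$. On $[r_0,1]$, the function $u$ is nondecreasing and $(1/r_0)$-Lipschitz. Write $\psi=\psi_c(s)$ for a sufficiently small $c$.

**Lemma 2** (Splitting the estimation error)**.** *Let $\hat L=\pi\hat\rho_c/(\hat\rho_f\vee l)$. There are nonnegative random functions $e_1,e_2$ with $|\hat L-L|\le e_1+e_2$ such that, at every $w$,*

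$$
e_1\le\gamma sL,\qquad\|e_1\|_4\le C\sqrt{\psi L},\qquad\mathbb Ee_2\le C\psi .
$$

*Proof.* We have

$$|\hat L-L|\le\frac{|\hat\rho_c-\rho_c|}l+\frac{L\,|\hat\rho_f-\rho_{\rm mix}|}l.$$

We split each term. A binomial variable with mean $v$ has fourth central moment at most $3v^2+v$. So a histogram of width $h$, built from $n$ draws of a β-Hölder density ρ, satisfies

$$
\|\hat\rho(w)-\rho(w)\|_4\le C\Big(\sqrt{\rho(w)/(nh)}+1/(nh)+h^\beta\Big). \tag{8}
$$

**Clean density.** Since $\rho_c\le CL$, (8) shows that the first term equals $\xi\big(\sqrt{L\psi^{\rm cal}(s\vee\varepsilon_0)}+\psi^{\rm cal}\big)$ with $\|\xi\|_4\le C$. If $s<\varepsilon_0$, then $\psi^{\rm cal}=\varepsilon_0$, and we put the whole term in $e_2$. Otherwise put $\min\{\xi\sqrt{L\psi^{\rm cal}s},\gamma sL/2\}$ in $e_1$. By the AM–GM inequality the remainder is at most $(\xi+\xi^2/(2\gamma))\psi^{\rm cal}$, and we put it in $e_2$.

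**Test density.** The fine histogram has $L^4$ error at most $C\varepsilon_1$. If $s<\varepsilon_1$, then $\varepsilon_1\le C\psi$, and we put the second term in $e_2$.

Otherwise let $E$ be the absolute error of the pilot. Its bias is at most $\varrho/2$. By (8) and Bernstein's inequality,

$$
\|E\|_2\le Cs,\qquad\Pr(E>\varrho)\le2\exp(-cn_1s^{2+1/\beta_2}).
$$

On $\{E\le\varrho\}$, clipping does not increase the fine error and leaves it at most $2\varrho$. The second term is then at most $\gamma sL/2$, and we put it in $e_1$. Its $L^4$ norm is at most $CL\varepsilon_1$.

On $\{E>\varrho\}$, the clipped error is at most $2E$, and we put the second term in $e_2$. By Cauchy–Schwarz its mean is at most $Cs\exp(-cn_1s^{2+1/\beta_2})$. Since $s/\varepsilon_1\le n_1s^{2+1/\beta_2}$, the factor $s$ can be replaced by $\varepsilon_1$ after changing the constants. □

**Lemma 3** (Cost of misranking)**.** *Let $B_f=\int e_2\,dQ$, and let $t$ be a threshold for $r$.*

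1. $D_f(r)\le\gamma s+B_f$.
2. *If $t\,Q(|L-t|\le z)\le2\kappa z$ for $0<z\le4\gamma st$, then $\mathbb ED_f(r)\le C\psi$.*
3. *There is a random $v\in[0,r]$ such that*
$$H(r)-H(r-v)-tv\le D_f(r)\le4\gamma stv+2B_f.$$

*Proof.* Let $\varphi$ attain $H(r)$. Let $\hat\varphi(w)$ be the probability, over the tie-breaker, that $T_f\le r$ at $w$. Both functions have mass $r$, and $\int\hat L(\varphi-\hat\varphi)\,dQ\le0$. Therefore

$$
D_f(r)=\int|L-t|\,|\varphi-\hat\varphi|\,dQ\le\int(e_1+e_2)|\varphi-\hat\varphi|\,dQ. \tag{9}
$$

This gives part 1.

For part 3, take $v=\frac12\int|\varphi-\hat\varphi|\,dQ$. Inserting $e_1\le\gamma st+|L-t|/4$ in (9) gives the upper bound. Since $\varphi\wedge\hat\varphi$ has mass $r-v$,

$$
D_f(r)\ge\int(L-t)(\varphi-\hat\varphi)_+\,dQ\ge H(r)-H(r-v)-tv .
$$

For part 2, double the inequality in (9) and subtract the equality:

$$D_f(r)\le2B_f+\int(2e_1-|L-t|)_+\,dQ.$$

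The integrand vanishes unless $|L-t|<4\gamma st$, so we may assume $st>0$. On that set $L\le2t$, and hence $\|2e_1\|_4\le\sigma:=C\sqrt{\psi t}$. The integrand then has mean at most $\sigma\min\{1,(\sigma/|L-t|)^3\}$. By the layer-cake formula and the hypothesis, the integral has mean at most

$$\sigma\int_0^1\frac{2\kappa\sigma x^{-1/3}}t\,dx\le C\psi.\qquad\square$$

**Lemma 4** (A good random cutoff)**.** *Let $\bar r=1\wedge(r_\alpha+r_0s/2)$. There is a nonrandom probability measure ν on $[r_0,\bar r]$ such that*

$$
\int u\,d\nu\le\alpha,\qquad\int(H-Ad)\,d\nu\ge H(r_\alpha)-C\psi .
$$

*Proof.* If $r_\alpha=1$ or $s=0$, take the point mass at $r_\alpha$ and use $D_f(1)=0$ or Lemma 3(1). Otherwise $H(r_\alpha)=(1-\alpha)r_\alpha$.

The functions $H,d,u$ are continuous on $[r_0,\bar r]$, and $u(r_0)<\alpha$. By Lagrange duality and continuity in the multiplier, it suffices to find for every $\mu>0$ some $r\in[r_0,\bar r]$ with

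$$
H(r)-H(r_\alpha)-\mu(u(r)-\alpha)\ge Ad(r)-C\psi. \tag{10}
$$

For $\mu\ge\mu_0$, take $r=r_0$. For $\mu<\mu_0$, define

$$g(x)=\frac{(1-\alpha)(r_\alpha+\mu)x}{x+\mu},\qquad t_0=g'(r_\alpha)>0.$$

The left side of (10) equals $(1+\mu/r)(H(r)-g(r))$. Direct calculation gives

$$
g(x)=H(r_\alpha)+t_0(x-r_\alpha)-\frac{t_0(x-r_\alpha)^2}{x+\mu}.
$$

Put $q=t_0/(2(1+\mu_0))$ and

$$\Phi(x)=H(x)-H(r_\alpha)-t_0(x-r_\alpha)+q(x-r_\alpha)^2.$$

Then $H(x)-g(x)\ge\Phi(x)+q(x-r_\alpha)^2$. In particular, $\Phi(0)<0=\Phi(r_\alpha)$. As Φ is convex on $[0,r_0]$, its maximum over $[0,\bar r]$ is attained at some $r\ge r_0$.

Write $y=r-r_\alpha$ and $t_1=t_0-2qy$, so that $0<t_1\le\kappa q$. The left side of (10) is at least $\Phi(r)+qy^2\ge0$. Maximality of $r$ gives

$$
H(r)+t_1(x-r)-H(x)\ge q(x-r)^2\qquad(0\le x\le\bar r). \tag{11}
$$

**Case 1: $y\le r_0s/4$.** Now (11) holds up to $1\wedge(r+r_0s/4)$, so $t_1$ is a threshold for $r$. For $0<z\le4\gamma st_1$, let

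$$m_-=r-Q(L>t_1+z),\qquad m_+=Q(L\ge t_1-z)-r.$$

On $[r-m_-,r+m_+]$, the left side of (11) is at most $z|x-r|$. Thus $m_-\le z/q$ and $m_+\wedge(r_0s/4)\le z/q$. Since $z/q\le4\gamma\kappa s<r_0s/4$, we get $m_+\le z/q$. Hence

$$t_1Q(|L-t_1|\le z)=t_1(m_-+m_+)\le2\kappa z.$$

Lemma 3(2) gives $d(r)\le C\psi$, which proves (10).

**Case 2: $y>r_0s/4$.** Let $t$ be the left derivative of $H$ at $r$. It is a threshold, and $t\ge t_1$ by (11). Put $\Theta=t-t_1+qs$.

Concavity gives $H(r)-H(r_\alpha)\ge ty$, so $\Phi(r)+qy^2\ge(t-t_1)y$. The same quantity is at least $qy^2$. Averaging these bounds gives

$$
\Phi(r)+qy^2\ge r_0^2s\Theta/32. \tag{12}
$$

Suppose $D_f(r)>4B_f$. By Lemma 3(3) and (11), $v>0$ and

$$
qv^2-(t-t_1)v\le D_f(r)\le8\gamma stv .
$$

Since $st\le\kappa\Theta$, this yields $qv\le(1+2\kappa)\Theta$. Consequently $tv\le t-t_1+\kappa qv\le3\kappa^2\Theta$. So in every case

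$$D_f(r)\le4B_f+24\gamma\kappa^2s\Theta.$$

By (7), $Ad(r)\le C\psi+r_0^2s\Theta/32$. Together with (12), this proves (10). □

The next two lemmas supply the hard instances.

**Lemma 5** (Hidden cells)**.** *There are $c_0,\tau_*\in(0,1]$, depending only on α and λ, with the following property. Let $\tau\in(0,\tau_*]$, $\vartheta\in(0,1]$ and $m\in(0,\alpha/20]$. Let $J\ge2$ and $m/(Jh)$ be positive integers, and suppose that*

$$
\min\{Jm,\ s+s^2J/m\}\le c_0\vartheta. \tag{13}
$$

*Suppose also that, for some $\Lambda>0$, one of the following holds:*

- **(C)** $\tau\vartheta\le\Lambda h^{\beta_1}$ *and* $J\ge1+\exp\big(n_0h\tau\vartheta^2/(2\tau_*)\big)$;
- **(T)** $\vartheta\le\Lambda h^{\beta_2}$ *and* $J\ge1+\exp(8n_1h\vartheta^2)$.

*If $l\le1/2$ and $K,M$ are large enough in terms of $\alpha,\lambda,\Lambda$, then*

$$\mathcal R(s)+n_1^{-1/2}\ge c\,\tau\vartheta m/J.$$

*Proof.* Constants $c,C$ in this proof depend only on α and λ.

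**The models.** Put $b=(1-\alpha)/8$, $\omega=\alpha\lambda b$, $\Gamma=128/b$, $\tau_*=\omega/(4\Gamma)$ and $I=[0.9,0.9+m]$. For $x_0\in[b,0.9-\omega]$, define

$$
L_0(w)=\begin{cases}\max\big\{1\wedge\big(1-\frac{w-x_0}\omega\big),\ \tau+\Gamma\tau(0.9-w)\big\},&w\le0.9,\\ \tau,&w\in I,\\ \big(\tau-\Gamma\tau(w-0.9-m)\big)_+,&w\ge0.9+m.\end{cases}
$$

Divide $I$ into blocks of $J$ cells, each cell of width $h$. An index θ selects one cell in each block. Let $\Psi_\theta$ be the symmetric tent of height one on each selected cell, and zero elsewhere. Set $L=L_0(1+\vartheta\Psi_\theta)$.

In case (C), take $\rho_{\rm mix}=1$. In case (T), take $\rho_{\rm mix}\propto(1+\vartheta\Psi_\theta)^{-1}$. In both cases put $\pi=\int L\rho_{\rm mix}$ and $\rho_c=L\rho_{\rm mix}/\pi$. Since $0\le L\le1$, these are valid mixtures.

Only $P$ depends on θ in case (C), and only $Q$ does in case (T). Neither π nor $H$ depends on θ. Also $1/2\le\rho_{\rm mix}\le2$, and outside $I$ this density equals its maximum, which is at least one. Thus $\pi\ge b$. The function $L_0$ is $(1/\omega)$-Lipschitz, and $\Psi_\theta$ has β-Hölder constant at most $2h^{-\beta}$. Assumption 1 follows.

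We have $L=1$ on $[0,x_0]$ and $\int_{x_0}^1L\le\omega/2+2\Gamma\tau\le\omega$. Hence $P([0,x_0])\ge b/(b+\omega)\ge1-\lambda$, which gives Assumption 2.

Let $t=\tau(1+\vartheta/2)$ and $r_*=Q(L>t)$, so $r_*\ge7/8$. At $x_0=b$ we have $\pi\le4b$, and so $u(r_*)>\alpha$. At $x_0=0.9-\omega$ we have $u(r_*)\le(\omega+m)/x_0<\alpha$. Since $Q(L=t)=0$, the value $u(r_*)$ is continuous in $x_0$. Fix $x_0$ so that $u(r_*)=\alpha$.

**Growth away from the optimum.** Let $G(y)=H(r_*)+ty-H(r_*+y)\ge0$ and $x=8m/J$. Outside $I$, the function $L$ decreases at rate at least $\Gamma\tau$ wherever $0<L<1$. Hence

$$
Q(t<L<t+z)\le\frac{2m}J+\frac{2z}{\Gamma\tau},\qquad Q(t-z<L\le t)\le2m+\frac{2z}{\Gamma\tau},
$$

for $z\le1-t$ and $z\le t$, respectively. For $y\le-x$, use the first bound with $z=\Gamma\tau|y|/8$. For $8m\le y\le1-r_*\le1/8$, use the second with $z=8ty$. Each bound is then at most $|y|/2$, so $G(y)\ge z|y|/2$. Therefore

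$$
G(y)\ge4ty^2/b\quad(y\le-x),\qquad G(y)\ge4ty^2\quad(y\ge8m). \tag{14}
$$

**Small loss forces accurate classification.** Fix a filter and θ. We may assume that the filter accepts all scores in $[0,b]$, since they are clean and adding them cannot increase $\mathcal L_s$. Put

$$
r=\frac{|\hat S|}{n_1},\quad y=r-r_*,\quad Y=\frac1{n_1}\sum_{j\in\hat S}L(w_j),\quad U=1-\frac Yr,\quad\Delta=H(r_*)+ty-Y,
$$

with $U=0$ if $r=0$. By Chebyshev's inequality, $\Pr(r<b/2)\le C/n_1$.

Given the scores and the seed, $U$ is the conditional mean of FAP. So $\mathbb E(U-\alpha)\le\mathcal L_s$, and Jensen's inequality gives $\mathbb E(U-\alpha-s)_+\le\mathcal L_s$. By (4), $\mathbb E(H(r_*)-Y)\le\mathcal L_s+n_1^{-1/2}$.

Let $Z_1$ be the uniform error of the empirical distribution function of the values $L(w_j)$. Then $\mathbb EZ_1\le n_1^{-1/2}$. Applying (5) with a threshold for $r$ gives $Y\le H(r)+Z_1$. Thus $\Delta\ge G(y)-Z_1$.

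Let $k=1-\alpha-t\ge(1-\alpha)/2$. The following identities hold:

$$
r(U-\alpha)=ky+\Delta, \tag{15}
$$

$$
(1-\alpha)\Delta=k(H(r_*)-Y)+t(r_*-x)(U-\alpha)+t(y+x)(U-\alpha). \tag{16}
$$

As $r_*>x$, the first two terms in (16) have total mean at most $C(\mathcal L_s+n_1^{-1/2})$. The last term is always at most one. When $r\ge b/2$, (15) and the bound $|\Delta|\le\Delta+2Z_1$ show that it is at most

$$
(1-\alpha)\Big(N_++\frac{\Delta+2Z_1}4\Big),\qquad N=\frac{ty(y+x)}r .
$$

We bound $N$ on this event.

- If $y\le-x$ or $y\ge8m$, then $N\le G(y)/2$ by (14).
- If $-x\le y\le0$, then $N\le0$.
- If $0\le y\le8m$, then $N\le C\tau m^2$. In addition, (15) gives $ky\le s+(U-\alpha-s)_++Z_1$. So also $N\le C\tau s(s+m/J)+C(U-\alpha-s)_++CZ_1$.

Take expectations in (16), use $G(y)\le\Delta+Z_1$, and move $\frac34\mathbb E\Delta$ to the left. With (13), this gives

$$
\mathbb E_\theta\Delta\le C(\mathcal L_s+n_1^{-1/2})+Cc_0\,\tau\vartheta m/J. \tag{17}
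$$

**The cells cannot be classified.** By (5),

$$
\mathbb E_\theta\Delta=\frac1{n_1}\sum_j\mathbb E_\theta\Big[|L(w_j)-t|\,\mathbb I\big\{\mathbb I(j\in\hat S)\ne\mathbb I(L(w_j)>t)\big\}\Big].
$$

Fix $j$, and condition on $w_j=w$ in the middle quarter of cell $i$ of some block. If that cell is selected, then $L(w)-t\ge\tau\vartheta/4$. Otherwise $L(w)-t=-\tau\vartheta/2$.

Fix θ outside this block. Let $\mathbb P_{i'}$ be the law of the remaining data and the seed when cell $i'$ is selected. Changing the selected cell changes one sampling density on two cells. The $\chi^2$ divergence per observation is at most $2h\tau\vartheta^2/b\le h\tau\vartheta^2/(2\tau_*)$ in case (C), and at most $8h\vartheta^2$ in case (T). Hence $1+\chi^2(\mathbb P_i\|\mathbb P_{i'})\le J-1$.

By Cauchy–Schwarz, $\mathbb P_{i'}(j\in\hat S)\ge\mathbb P_i(j\in\hat S)^2/(J-1)$. It follows that

$$
\mathbb P_i(j\notin\hat S)+\sum_{i'\ne i}\mathbb P_{i'}(j\in\hat S)\ge\frac14 .
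$$

The middle quarters have total length $m/4$, and $\rho_{\rm mix}\ge1/2$. So the average of $\mathbb E_\theta\Delta$ over θ is at least $\tau\vartheta m/(128J)$. Comparing with (17) and taking $c_0$ small proves the lemma. □

**Lemma 6** (The parametric floor)**.** *If $l\le1/2$ and $K,M$ are large enough in terms of α and λ, then $\mathcal R(s)\ge cn_1^{-1/2}$.*

*Proof.* Let $x_0=(1-\alpha)(1-\lambda)$. Fix a Lipschitz function $L_0:[0,1]\to(0,1]$ that equals one on $[0,x_0]$ and has integral $1-\alpha$. Put $\phi(w)=(w-x_0)_+$ and $\zeta=1/(4\sqrt{n_1})$. For $i=0,1,2$, consider the model

$$
\rho_c=\frac{L_0}{1-\alpha},\qquad\rho_{{\rm mix},i}=\frac{e^{i\zeta\phi}}{z_i},\qquad\pi_i=\frac{1-\alpha}{z_i},\qquad z_i=\int_0^1e^{i\zeta\phi}.
$$

All three models satisfy both assumptions, and their posteriors are bounded below by a constant. Fix a filter. Let $\mathcal L$ be its largest loss over these models, and let $R_i$ be its expected rejected fraction in model $i$.

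In each model, $1-\mathrm{Power}$ is at least the expected number of rejected clean inputs divided by $n_1$. It is therefore at least $cR_i$. Model 0 has $V=1$. In model 2, the concave function $H(r)-(1-\alpha)r$ is at least $c$ at $r=Q([0,x_0])$ and at least $-2\zeta$ at $r=1$. So $V\ge1-C\zeta$ there. Hence

$$R_0\le C\mathcal L,\qquad R_2\le C(\mathcal L+\zeta).$$

In model 1, $\mathrm{FAR}\ge1-\pi_1-R_1\ge\alpha+c\zeta-R_1$. Thus $R_1\ge c\zeta-\mathcal L$.

Since $0\le\phi\le1$, the function $v\mapsto\log\int e^{v\phi}$ has second derivative at most $1/4$. So $(z_0z_2/z_1^2)^{n_1/2}\le2$, and the joint density in model 1 is at most twice the geometric mean of the other two. Cauchy–Schwarz gives $R_1\le2\sqrt{R_0R_2}$. Therefore

$$c\zeta-\mathcal L\le C\sqrt{\mathcal L(\mathcal L+\zeta)},$$

which forces $\mathcal L\ge c\zeta$ for a smaller constant $c$. □

### A.2 Proof of Lemma 1

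Let $E_0$ and $E_1$ be the uniform errors of the calibration and test empirical distribution functions. If $E_0\le a/2$, then

$$\{F<a/2-E_0\}\subseteq\{\hat F<a/2\}\subseteq\{F<a/2+E_0\}.$$

Assumption 2 gives $Q(F<v)=\pi v$ for $0\le v\le a$. Thus $|\hat\pi-\pi|\le2(E_0+E_1)/a$. This bound is trivial when $E_0>a/2$.

Condition on the data that determine ranking $f$. Fold $f$ and the held-out calibration scores remain i.i.d. samples. Let $T_{f,(i)}$ be the $i$-th smallest value of $T_f$ in fold $f$, and put

$$Y_i^\circ=\tfrac12\sum_fH_f(T_{f,(i)}).$$

Apply DKW to the variable equal to $T_f$ for clean test inputs and to $2$ for backdoored ones. Averaging over the folds gives $\|\max_i|Y_i-Y_i^\circ|\|_2\le k_1^{-1/2}$. Applying DKW to the held-out scores gives $\|\max_i|\pi\hat P_i-Y_i^\circ|\|_2\le k_0^{-1/2}$. By the triangle inequality, $\|Z\|_2\le\eta$.

Finally, for $r=i/k_1>0$ we have $\mathrm{FAP}(S_i)=1-Y_i/r$ and $Z/r\le\eta/(2r^2)+Z^2/(2\eta)$. This proves the second claim. □

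### A.3 Proof of Theorem 1

**Error control.** If $\eta\ge\alpha$, nothing is accepted. Otherwise Lemma 1 gives

$$\mathrm{FAR}\le\alpha-\eta/2+\mathbb EZ^2/(2\eta)\le\alpha.$$

Admissibility gives $(\mathrm{FAP}-\alpha-s)_+\le Z^2/(2\eta)$, whose mean is at most $\eta/2$.

**Power.** Since $\beta_1\le1$, we have $n_0^{-1/2}\le\psi^{\rm cal}$, and so $\eta\le C\psi$. We may therefore assume $\eta<\alpha$.

Let $i(r)=\lceil k_1r\rceil$. The proof of Lemma 1, together with DKW for the uniform variables $T_f$, gives a random variable $Z'$ with $\mathbb EZ'\le C\eta$ such that, for all $r\in[r_0,1]$,

$$
\hat Y_{i(r)}\ge H(r)-\bar D(r)-Z',\qquad\hat u_{i(r)}\le u(r)+\bar D(r)/r_0+C(Z'+\eta). \tag{18}
$$

Put $X=C(B_1+B_2+Z'+\eta)$ with $C$ large, so that $\mathbb EX\le C\psi$. By Lemma 3(1) and $\gamma\le r_0/2$,

$$\hat u_{i(r)}\le u(r)+s/2+X.$$

Take ν from Lemma 4. We claim that the linear program in Algorithm 1 has value at least

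$$
\int(H-A\bar D)\,d\nu-CX. \tag{19}
$$

This is trivial if $X\ge\alpha$, so suppose $X<\alpha$. The concave function $H(r)-(1-\alpha-s/2)r$ is at least $\alpha r_0$ at $r_0$ and is nonnegative at $\bar r$. Hence

$$u(r)\le\alpha+s/2-\alpha r_0(\bar r-r)\qquad(r_0\le r\le\bar r).$$

For $r$ in this interval, let $r'=r_0\vee\big(r\wedge(\bar r-X/(\alpha r_0))\big)$. Then $0\le r-r'\le CX$. Also $u(r')\le\alpha+s/2-X$, by the last display or because $u(r_0)=0$. So $i(r')$ is admissible.

Draw $r$ from ν and select $i(r')$. By (18) and Lipschitz continuity, this choice has objective at least $\int(H-\bar D)\,d\nu-CX$. Its constraint value is at most $\alpha+v$, where

$$v=\frac1{r_0}\int\bar D\,d\nu+CX.$$

Moving a fraction $1\wedge((v+\eta/2)/\alpha)$ of the probability to index $0$ makes the choice feasible. Since $0\le\hat Y_i\le1$, the objective falls by at most that fraction. This proves (19).

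Take expectations in (19) and apply Lemmas 1 and 4. The selected $Y_i$ has mean at least $H(r_\alpha)-C\psi$. By (4) and $\pi\ge l/M$, we obtain $\mathrm{Power}\ge V-C\psi$. □

### A.4 Proof of Theorem 2

By Lemma 6, it suffices to bound $\mathcal R(s)+n_1^{-1/2}$ below by a constant times each of the first three terms of $\psi_C(s)$. We apply Lemma 5 three times.

Given a target width $h_*$, use $\lceil m/(Jh_*)\rceil$ blocks. Then $\frac12\min(h_*,m/J)\le h\le h_*$. In each application $m/J\ge ch_*$, with $c$ depending only on α and λ. Consequently Λ and $K_0$ depend only on α and λ. Put $m_0=\min(\alpha/20,c_0/3)$.

**The calibration term.** Let $\bar s=s\vee\varepsilon_0$ and $C_1=(1+3/m_0)/c_0$. Use case (C) with

$$
J=3,\quad m=m_0,\quad h_*=(n_0\bar s)^{-1/(\beta_1+1)},\quad\vartheta=1\wedge C_1\bar s,\quad\tau=\frac{\tau_*\psi^{\rm cal}}{C_1^2\bar s}.
$$

Here $\psi^{\rm cal}=h_*^{\beta_1}\le\bar s$, so $\tau\le\tau_*$ and $\tau\vartheta\le h_*^{\beta_1}$. The exponent in (C) is at most $n_0h_*\psi^{\rm cal}\bar s/2=1/2$. If $\vartheta=1$, then (13) holds because $Jm\le c_0$. Otherwise it holds because $s+3s^2/m_0\le c_0C_1\bar s$. As $\vartheta\ge\bar s$, Lemma 5 gives the lower bound $c\psi^{\rm cal}$.

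**The squared term.** Use case (T) with

$$
J=3,\quad\tau=\tau_*,\quad\vartheta=\varepsilon_1/4,\quad m=m_0\vartheta,\quad h_*=\varepsilon_1^{1/\beta_2}.
$$

The exponent in (T) is at most $1/2$, and $Jm\le c_0\vartheta$. Since $\beta_2\le1$, we have $m/J\ge ch_*$. Lemma 5 gives the lower bound $c\varepsilon_1^2$.

**The exponential term.** Now let $\bar s=s\vee\varepsilon_1$ and $v=n_1\bar s^{2+1/\beta_2}$. Put

$$
J=1+\big\lceil e^{32v/c_0^2}\big\rceil,\quad\tau=\tau_*,\quad\vartheta=2\bar s/c_0,\quad m=\alpha/20,\quad h_*=\bar s^{1/\beta_2}.
$$

Suppose first that $\bar s\le c_0m/J$. Then $\vartheta\le1$, $h_*\le m/J$, and $s+s^2J/m\le2s\le c_0\vartheta$. Case (T) applies and gives the lower bound $c\varepsilon_1/J$.

Otherwise $1/J\le C\bar s$. Since $\bar s/\varepsilon_1\le v\le J$, we get $1/J^2\le C\varepsilon_1$. The squared term already established is then at least $c\varepsilon_1/J^2$.

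In both cases the lower bound is at least $c\varepsilon_1/J^2$. Since $v\le1+n_1s^{2+1/\beta_2}$, this is at least $c\varepsilon_1\exp(-Cn_1s^{2+1/\beta_2})$. □

### A.5 Proof of Corollary 1

In part 1, write $\varepsilon=\varepsilon_0=\varepsilon_1$ and $v=s/\varepsilon$. Then $\psi^{\rm cal}=\varepsilon(1\vee v)^{-\beta/(\beta+1)}$, which dominates $\varepsilon\exp(-cv^{2+1/\beta})$ up to a constant. It is also at least $n^{-\beta/(\beta+1)}\ge\max(\varepsilon^2,n^{-1/2})$. Theorems 1 and 2 give the claim.

In part 2, $\psi^{\rm cal}\le\varepsilon_0\le n_1^{-1/2}$. The exponential term in (2) equals $\varepsilon_1n_1^{-\chi(s/s^*)^{2+1/\beta_2}}$. Both claims follow from Theorems 1 and 2. □
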